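\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}

\title{\bfseries Dual Valuation of Contingent Claims and the\\ Exact Value of Costly Information in Continuous Markets}
\author{Claude}
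\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We consider the writer of a stream of contingent claims in a possibly incomplete market with continuous semimartingale prices and nonvanishing volatility. She may buy any information about the future, at any time, for $\theta$ units of utility per nat. We compute her optimal value for an arbitrary nondecreasing, state-dependent utility $U$, under a logarithmic integrability condition. It is the dual value of the Rockafellian that perturbs the probability measure with an entropic penalty. It is also the value of an \emph{uninformed} writer whose utility is $\theta$ times the logarithm of the concave envelope of $e^{U/\theta}$, and who may multiply her wealth by $e^r$ at cost $\theta r$. This gives the sharp counterpart, for general preferences, of Kelly's bound on the value of information. It also gives the least amount of information that hedges a claim with insufficient capital, and an exact criterion for strong duality. When borrowing is prohibited we solve the logarithmic case: information acts by raising all prices to a power. Finally, the optimal shadow prices are unique and are stable under rare scenarios of arbitrarily large impact.

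\section{Introduction}

The writer of a contingent claim must choose a hedge before the market reveals which scenario occurs. How much she would gain from some knowledge of the future is a basic question in stochastic programming and in mathematical finance. Breytmann, Deride and Hern\'andez \cite{BDH} reached this question through duality. They studied the writer's problem on a finite scenario tree by means of a Rockafellian \cite{RCE,DR} that perturbs the probabilities and charges a quadratic penalty with weight $\theta$. They showed that the duality gap is the expected value of perfect information when $\theta=0$, and that it vanishes as $\theta\to\infty$. They left open the description of the dual value $D(\theta)$, and they asked for a theory that admits short selling, semimartingale prices and risk aversion. We compute $D(\theta)$ in such a setting. The Euclidean distance between probability vectors is not available on a general probability space, so we use relative entropy as the penalty. Divergence penalties already appear in \cite{RCE}.

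With this penalty, $\theta$ turns out to be a price per unit of Shannon information, as in the theory of rational inattention \cite{Sims,MM}. The financial value of such a unit is well understood for logarithmic utility. The gain in expected log-wealth equals the mutual information in a horse race \cite{Kelly} and is at most the mutual information in a stock market \cite{BC}. The continuous-time theory is developed in \cite{PK,AIS,ADI,Aksamit}, and the best use of a limited information rate is studied in \cite{EC}. For other preferences, the value of a \emph{given} signal in a complete market is computed in \cite{ABS,CCF}, and partial hedging with a given signal in \cite{KPZ}. Entropy orders signals for ruin-averse investors \cite{CGS}, and the choice of a signal by a risk-neutral trader in Kyle's model is solved in \cite{VX}. To our knowledge, the largest expected utility that a given amount of information can produce in a semimartingale market has not been determined for general preferences.

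Our main contribution, Theorem~\ref{thm:main}, determines it. In the absence of intermediate payments the result reads
\begin{equation}\label{eq:intro}
D(\theta)=\sup_{\text{insiders}}\big\{\E U(X_T)-\theta I(\GG)\big\}
=\sup_{\text{uninformed}}\E\Big[\theta\log\big(\operatorname{conc}e^{U/\theta}\big)(X_T)\Big].
\end{equation}
Here $\GG$ ranges over enlargements of the market filtration, $I(\GG)$ is their information content, and $\operatorname{conc}$ is the concave envelope. Thus an optimization over filtrations reduces to one ordinary concave investment problem with an explicit utility. The market may be incomplete, short selling may be allowed or forbidden, and $U$ may be random, nonconcave, discontinuous or equal to $-\infty$. The theorem also covers predictable streams of payments that must be met with certainty. There, one nat of information is worth exactly a multiplication of the current wealth by $e$, whatever the preferences of the writer.

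The theorem uses the possibility of borrowing. In Section~\ref{sec:long} we prohibit both borrowing and short selling, as in \cite{BDH}, and solve the logarithmic case. This yields a closed form for a continuous-time version of the growth--information curve of \cite{EC}. We also return to the critical scenarios of \cite{BDH}, whose vanishing probabilities and unbounded impacts destroy epi-convergence. The entropic shadow prices remain stable under them, with a bound that does not involve the impacts.

Several ingredients are borrowed. Proposition~\ref{prop:dual} and Lemma~\ref{lem:signal} are versions of the variational formula of rate--distortion theory \cite{Blahut,MM}, and the arguments of Section~\ref{sec:rock} are those used for num\'eraire portfolios \cite{Kardaras}. Lemma~\ref{lem:transfer} adapts \cite{BC} and its causal form \cite{PKW}. Concavification by gambling is classical \cite{AP,Reichlin}, as is the selection of a favorable outcome from a random list \cite{Shannon}. The link between exponential concavity and inequalities such as \eqref{eq:num} is known in statistical learning \cite{vE}. What is new is that these mechanisms give matching upper and lower bounds in a general continuous market.

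\subsection{Preliminaries}

Logarithms are natural. We set $0\cdot\infty=0$, and $\E Z=-\infty$ whenever $\E Z^-=\infty$. Filtrations satisfy the usual conditions, and $H\cdot S$ is the stochastic integral. We use two facts from \cite[Section~I.2]{JS}. A predictable time $\sigma>0$ is announced by stopping times $\rho_n<\sigma$ with $\rho_n\uparrow\sigma$, and then $\F_{\sigma-}=\bigvee_n\F_{\rho_n}$. The d\'ebut of a predictable set is predictable if its graph lies in the set.

A process is \emph{elementary} if it has the form $\sum_{j=0}^{n-1}Y_j\one_{(s_j,s_{j+1}]}$, where $0=s_0<\dots<s_n=T$ are deterministic and $Y_j$ takes finitely many values and is measurable at time $s_j$. We need the following standard approximation.
\begin{itemize}
\item[(E)] If $S$ is a continuous semimartingale and $H$ is $S$-integrable with values in a closed convex set $K$, there are elementary $K$-valued $H^\nu$ such that $H^\nu\cdot S\to H\cdot S$ uniformly in probability.
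\end{itemize}
Indeed, truncation reduces to bounded $H$. Elementary processes generate the predictable $\sigma$-field on $(0,T]$, so they approximate $H$ in any given finite measure. Project them onto a compact convex subset of $K$ containing the values of $H$, and use dominated convergence for the drift and the quadratic variation.

\section{Market model and investment problem}

Let $(\Omega,\F_T,\FF,\PP)$ be a filtered probability space with $\F_0$ trivial. There is a riskless asset with price $1$, and there are $d$ risky assets with price process $S$. Holdings of the risky assets lie in a closed convex cone $K\supset\R^d_+$. The main cases are $K=\R^d$ and $K=\R^d_+$, the latter meaning no short selling. The writer has capital $x>0$, her cumulative payments are $G$, and her utility of terminal wealth is $U$. We assume the following.
\begin{itemize}
\item[(A1)] $S$ is a continuous semimartingale, and $\sum_i\langle S^i\rangle$ is a.s.\ strictly increasing.
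\item[(A2)] $G$ is predictable, nondecreasing and right-continuous, with $G_0=0$ and $G_{T-}=G_T$. The function $U:\Omega\times[0,\infty)\to[-\infty,\infty)$ is $\F_{T-}\otimes\mathcal B$-measurable and nondecreasing in wealth.
\item[(A3)] $\E\log(1+G_T)<\infty$, and there is a random variable $B\ge1$ with $\E\log B<\infty$ and $\E U(B)>-\infty$.
\end{itemize}
A claim due at $T$ is written into $U$, for instance by setting $U=-\infty$ below it. We have $\F_{T-}=\F_T$ in Brownian and L\'evy filtrations. No absence-of-arbitrage condition is needed. The writer's problem is
\begin{equation}\tag{P}\label{P}
V:=\sup\big\{\E U(X_T):\ X=x+H\cdot S-G\ge0\big\},
\end{equation}
where $H$ is $\FF$-predictable, $K$-valued and $S$-integrable. We keep the maximization form, so our signs are opposite to those of \cite{BDH}.

\begin{definition}[Insiders]
An \emph{insider} consists of a filtration $\GG\supset\FF$, on an extension of the probability space, in which $S$ is a semimartingale, together with a $\GG$-predictable, $K$-valued, $S$-integrable process $H$ such that $X=x+H\cdot S-G\ge0$. Following \cite{ADI}, we measure her information by
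\[
I(\GG):=\sup\sum_{j=0}^{n-1}\big[\Ent(Z_j\mid\F_{s_j})-\Ent(Z_j\mid\F_{s_{j+1}})\big].
\]
Here $\Ent$ is conditional Shannon entropy. The supremum is over partitions $0=s_0<\dots<s_n=T$ and finitely valued $\G_{s_j}$-measurable variables $Z_j$.
\end{definition}

A \emph{signal} is a countably valued variable $Y$ revealed at time $0$, so that $\G_t=\F_t\vee\sigma(Y)$. Semimartingales and their integrals are preserved by such an enlargement \cite[Chapters~II and~IV]{Protter}. By the chain rule, $I(\GG)$ is then the mutual information between $Y$ and $\F_T$. For $\theta>0$, define
\[
W(\theta):=\sup\big\{\E U(X_T)-\theta I(\GG):\ \text{insiders with }I(\GG)<\infty\big\},
\]
and let $W_0(\theta)$ be the same supremum restricted to signals.

\begin{definition}[Plans]
A \emph{plan} is a pair $(q,H)$ of $\FF$-predictable processes such that $q$ is nonincreasing with values in $[0,1]$, $H$ is $K$-valued and $S$-integrable, and
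\[
X_t:=x+(H\cdot S)_t-\int_{(0,t]}q_s\,dG_s\ge0,\qquad t\in[0,T].
\]
The plan is \emph{pure} if $q$ takes values in $\{0,1\}$.
\end{definition}

In a plan, an uninformed writer pays only the fraction $q$ of her liabilities. In a pure plan she pays in full until she defaults. The \emph{payoff} of a pure plan $\alpha$ is $g_\alpha:=U(X_T)$ on $\{q_T=1\}$, and $g_\alpha:=-\infty$ elsewhere. Hence $V=\sup_\alpha\E g_\alpha$.

\section{Rockafellian perturbation and dual stability}\label{sec:rock}

In this section $(g_\alpha)$ may be any family of random variables with values in $[-\infty,\infty)$.

\subsection{Dual function}

For $u\in L^\infty$ with $u\ge-1$, consider the Rockafellian
\[
f(u,\alpha):=\E[(1+u)g_\alpha]-\theta\,\E[(1+u)\log(1+u)-u].
\]
It replaces $\PP$ by $(1+u)\PP$ and, as in \cite{BDH}, leaves the total mass free. The dual function and the dual value are
\[
\psi(y):=\sup_{u,\alpha}\{f(u,\alpha)-\E[yu]\},\qquad D(\theta):=\inf_{y\in L^1}\psi(y)\ge\sup_\alpha\E g_\alpha .
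\]
Put $\xi_\alpha:=e^{g_\alpha/\theta}$. A \emph{mixture} is a finite or countable convex combination $\xi=\sum_k\mu_k\xi_{\alpha_k}$ with deterministic weights.

\begin{proposition}[Dual value and shadow price]\label{prop:dual}
Suppose that some mixture satisfies $\E\log\xi>-\infty$. Then
\[
D(\theta)=\theta\sup\{\E\log\xi:\ \xi\text{ is a mixture}\}.
\]
If this value is finite, then $\psi$ has a unique minimizer $y^*$. The variable $e^{y^*/\theta}$ is an a.s.\ limit of mixtures, and
\begin{equation}\label{eq:num}
\E[\xi e^{-y^*/\theta}]\le1\quad\text{for every mixture }\xi.
\end{equation}
\end{proposition}

\begin{proof}
Pointwise maximization in $u$ gives
\begin{equation}\label{eq:psi}
\psi(y)=\E y-\theta+\theta\sup_\alpha\E[\xi_\alpha e^{-y/\theta}].
\end{equation}
The pointwise maximum is approached by the bounded choices $1+u=\xi_\alpha e^{-y/\theta}\one_{\{|g_\alpha|+|y|\le n\}}$. The supremum in \eqref{eq:psi} is unchanged if taken over mixtures. Since $z-1\ge\log z$, we get $\psi(y)\ge\theta v$, where $v:=\sup_\xi\E\log\xi$.

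Suppose $v<\infty$, and let $(\xi_n)$ be a maximizing sequence. The function $\log\cosh$ is even and convex, so
\[
\log\cosh\Big(\tfrac12\E\big|\log\xi_n-\log\xi_m\big|\Big)
\le\E\log\frac{\xi_n+\xi_m}{2}-\frac{\E\log\xi_n+\E\log\xi_m}{2}\longrightarrow0 .
\]
Hence $\log\xi_n\to\log\xi^*$ in $L^1$ for some $\xi^*$, and a.s.\ along a subsequence. Let $\xi$ be a mixture and $\eps\in(0,\frac12)$. We have $\E\log(1-\eps+\eps\xi/\xi_n)\le v-\E\log\xi_n$, and Fatou's lemma gives $\E\log(1-\eps+\eps\xi/\xi^*)\le0$. Divide by $\eps$ and apply Fatou's lemma again as $\eps\downarrow0$. This proves \eqref{eq:num} for $y^*:=\theta\log\xi^*$, and so $\psi(y^*)=\theta v$.

Finally, \eqref{eq:psi} and Fatou's lemma give $\psi(y)\ge\theta v+\theta\E[e^w-1-w]$ with $w=(y^*-y)/\theta$. This proves uniqueness.
\end{proof}

\subsection{Stability of shadow prices}

\begin{theorem}[Stability under arbitrary perturbations]\label{thm:stab}
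Let $\PP$ and $\PP'$ be probability measures on a space on which the payoffs $g_\alpha$ are defined. Suppose that Proposition~\ref{prop:dual} applies to both with finite dual values, and let $y$ and $y'$ be the minimizers. Then
\[
\int\Big(\cosh\frac{y-y'}{\theta}-1\Big)\,d(\PP\wedge\PP')\le\sup_A|\PP(A)-\PP'(A)| .
\]
\end{theorem}

\begin{proof}
Put $\lambda=\PP\wedge\PP'$. Some mixtures $\xi_n$ converge to $e^{y'/\theta}$ $\PP'$-a.s., hence $\lambda$-a.e. By \eqref{eq:num} under $\PP$ and Fatou's lemma, $\int e^{(y'-y)/\theta}d\lambda\le1$. The same holds with $y$ and $y'$ exchanged. Average the two inequalities and subtract $\lambda(\Omega)=1-\sup_A|\PP(A)-\PP'(A)|$.
\end{proof}

\begin{remark}[Critical scenarios]
Consider the augmented tree of \cite[Section~3.4]{BDH}, with probabilities $p^\nu\to p$ and payoffs at the critical nodes that grow arbitrarily fast in $\nu$. These nodes are null under $p$, so the original problem does not depend on their payoffs. For the entropic shadow prices, Theorem~\ref{thm:stab} gives
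\[
\sum_j\min\{p_j,p_j^\nu\}\,(y_j^\nu-y_j)^2\le\theta^2\|p^\nu-p\|_1 .
\]
They therefore converge at every scenario with $p_j>0$, even when epi-convergence fails.
\end{remark}

\section{Dual valuation and the value of information}

We return to the market model. Put $F:=e^{U/\theta}\ge0$, and let
\[
\widehat F(z):=\sup\Big\{\sum_i\lambda_iF(z_i):\ \sum_i\lambda_iz_i\le z\Big\}\in[0,\infty],
\qquad U_\theta:=\theta\log\widehat F .
\]
The supremum is taken, for each $\omega$, over finite lotteries with prizes $z_i\ge0$ and probabilities $\lambda_i$. Thus $\widehat F$ is the concave envelope of $F$.

\begin{theorem}[Exact value of costly information]\label{thm:main}
Assume \textup{(A1)--(A3)}. For every $\theta>0$,
\[
D(\theta)=W(\theta)=W_0(\theta)=V_\theta:=\sup_{\text{plans with }q_T>0}\E\Big[U_\theta\Big(\frac{X_T}{q_T}\Big)+\theta\log q_T\Big]\in(-\infty,\infty].
\]
If $G=0$, one may take $q=1$, which gives \eqref{eq:intro}.
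\end{theorem}

The process $X/q$ can be read as the wealth of an uninformed writer who pays $G$ in full, and whose wealth is multiplied by $e^r$, at cost $\theta r$, whenever $q$ falls by the factor $e^{-r}$. The equality $W=W_0$ says that buying information gradually is no better than buying one signal at the start.

We prove that $W\le V_\theta\le D\le W_0$. The inequality $W_0\le W$ is trivial.

\subsection{The envelope}

Define $\Phi(q,z):=q\widehat F(z/q)$ for $q>0$, and $\Phi(0,z):=0$. Then $V_\theta=\theta\sup\E\log\Phi(q_T,X_T)$, the supremum being over all plans. A \emph{rational lottery} is a triple $(a,b,p)$ of rationals with $0\le a\le b$ and $0\le p\le1$. Its \emph{mean} is $(1-p)a+pb$ and its \emph{value} is $(1-p)F(a)+pF(b)$.

\begin{lemma}[Properties of the envelope]\label{lem:env}\leavevmode
\begin{itemize}
\item[(i)] $\Phi$ is positively homogeneous and nondecreasing in each argument.
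\item[(ii)] For $z>0$, $\widehat F(z)$ is the supremum of the values of rational lotteries with mean strictly below $z$. In particular, $\widehat F$ is $\F_{T-}\otimes\mathcal B$-measurable.
\item[(iii)] There is a plan $(q^0,0)$, with wealth $X^0$, such that $\Phi^0:=\Phi(q^0_T,X^0_T)$ satisfies $\E\log\Phi^0>-\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Mixing a lottery with the prize $0$ gives $\widehat F(\lambda z)\ge\lambda\widehat F(z)$ for $\lambda\in(0,1]$. This is monotonicity in $q$. The rest is clear.

(ii) For fixed prizes, the optimal probabilities solve a linear program with two constraints, so two prizes suffice. Write a sure prize $b$ as $(0,b,1)$. If the mean equals $z>0$, a small decrease of $p$ makes it strictly smaller. We may then move $p$ to a nearby rational and raise $a$ and $b$ to nearby rationals. Since $F$ is finite and nondecreasing, the loss in value is arbitrarily small. Measurability follows, as $\widehat F(0)=F(0)$.

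(iii) Take $q^0=c(1+G)^{-2}$ with $c=\min\{1,x/2\}$. Then $\int q^0dG\le c$, so $X^0\ge c\ge q^0$. By (i), $\Phi^0\ge\Phi(q_T^0/B,q^0_T)\ge q^0_TF(B)/B$. Now use (A3).
\end{proof}

\subsection{From insiders to plans}

The idea is to average the insider's strategies over everything she might have learned, with weights that an uninformed writer can compute as time passes.

Let $I(\GG)<\infty$. Let $Y=(Y_0,\dots,Y_{n-1})$ be the coefficients of a $\GG$-elementary process, and let $k=(k_0,\dots,k_{n-1})$ range over the product of their finite ranges. Write $k_{0:j}=(k_0,\dots,k_j)$ and $p_t(k_{0:j})=\PP(Y_{0:j}=k_{0:j}\mid\F_t)$, with $p_t(k_{0:-1})=1$. Define
\[
w(k):=\prod_{j=0}^{n-1}\frac{p_{s_j}(k_{0:j})}{p_{s_j}(k_{0:j-1})}.
\]
When a denominator vanishes, that factor is replaced by the uniform law in $k_j$. Then $\sum_kw(k)=1$. The weights are \emph{causal}: the sum of $w(k)$ over $k_{j+1},\dots,k_{n-1}$ is $\F_{s_j}$-measurable.

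\begin{lemma}[Cost of averaging]\label{lem:transfer}
Let $\xi_k\ge0$ and $\zeta>0$ be finite $\F_T$-measurable variables with $\sum_kw(k)\xi_k\le\zeta$. For every event $A$,
\[
\E\big[\one_{A^c}\log(\xi_Y/\zeta)\big]\le I(\GG)+h(\PP(A)),
\]
where $h(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$.
\end{lemma}

\begin{proof}
Put $L=w(Y)/p_T(Y)$. Regrouping the factors gives
\[
-\log L=\sum_{j=0}^{n-1}\big[\log p_{s_{j+1}}(Y_{0:j})-\log p_{s_j}(Y_{0:j})\big].
\]
Each term is integrable, with expectation $\Ent(Y_{0:j}\mid\F_{s_j})-\Ent(Y_{0:j}\mid\F_{s_{j+1}})$. Hence $-\E\log L\le I(\GG)$. Conditioning on $\F_T$ gives $\E L\le1$ and $\E[L\xi_Y/\zeta]\le1$. With $\beta=\PP(A)$, Jensen's inequality on $A$ and on $A^c$ yields
\[
\E[\one_A\log L]\le-\beta\log\beta,\qquad
\E[\one_{A^c}\log(L\xi_Y/\zeta)]\le-(1-\beta)\log(1-\beta).
\]
Add these two inequalities and subtract $\E\log L$.
\end{proof}

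\begin{proposition}[Upper bound]\label{prop:upper}
We have $W(\theta)\le V_\theta$.
\end{proposition}

\begin{proof}
Assume $V_\theta<\infty$. Take an insider with $I(\GG)<\infty$ and $\E U(X_T)>-\infty$, and fix $\eps>0$. By (E) in the filtration $\GG$, there is an elementary $K$-valued $H'$, with coefficients $Y$, for which the event
\[
A:=\Big\{\sup_t|((H'-H)\cdot S)_t|\ge\eps x\Big\}
\]
has probability as small as we wish.

For each $k$, let $\widetilde H^k=\sum_jk_j\one_{(s_j,s_{j+1}]}$, which is deterministic. Let $\tau_k$ be the first time at which $(1+\eps)x+\widetilde H^k\cdot S-G\le0$, with $\inf\emptyset=\infty$. This process is $\FF$-predictable and right-continuous, so $\tau_k$ is predictable. Therefore
\[
q^k:=\one_{[0,\tau_k)},\qquad H^k:=\widetilde H^k\one_{[0,\tau_k]}
\]
is a pure plan for the capital $(1+\eps)x$: from $\tau_k$ on, its wealth $X^k$ stays at its nonnegative left limit. Put $\xi_k=q^k_TF(X^k_T)$. On $A^c$ we have $\tau_Y=\infty$ and $X_T^Y\ge X_T$, so $\xi_Y\ge F(X_T)$.

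Let $(\bar q,\bar H,\bar X)=\sum_kw(k)(q^k,H^k,X^k)$. On $(s_j,s_{j+1}]$, the processes $q^k$, $H^k$ and $X^k$ depend on $k$ only through $k_{0:j}$. By causality, $\bar q$ and $\bar H$ are $\FF$-predictable, and on each such interval the weights pass inside the integrals. Moreover $\bar q$ is nonincreasing and $\bar H$ is $K$-valued. Thus $(\bar q,\bar H)$ is a plan for the capital $(1+\eps)x$, with wealth $\bar X$. By the definition of $\widehat F$,
\[
\sum_kw(k)\xi_k\le\Phi(\bar q_T,\bar X_T)\le\zeta:=\Phi(\bar q_T+\eps q^0_T,\ \bar X_T+\eps X^0_T).
\]
We have $\zeta\ge\eps\Phi^0$, and $(\bar q+\eps q^0,\bar H)/(1+2\eps)$ is a plan for the capital $x$. Hence $\log\zeta$ is integrable and $\E\log\zeta\le V_\theta/\theta+\log(1+2\eps)$. Lemma~\ref{lem:transfer} gives
\[
\frac1\theta\E[\one_{A^c}U(X_T)]\le\frac{V_\theta}\theta+\log(1+2\eps)+\E\big[\one_A(\log(\eps\Phi^0))^-\big]+I(\GG)+h(\PP(A)).
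\]
Let $\PP(A)\to0$, using Fatou's lemma on the left, and then let $\eps\to0$.
\end{proof}

\subsection{From plans to mixtures}

For the converse, we place many short, almost fair bets just before each date at which the plan writes down its liabilities, and just before $T$. A pure plan takes one bet from each list. The fraction of winning bets is almost known in advance, so an average of pure plans reproduces the given plan. The insider will simply be told which bets to take.

\begin{lemma}[An almost fair bet]\label{lem:bet}
Let $\rho$ be a stopping time and $\sigma$ a predictable time with $\rho<\sigma\le T$. Let $p\in[0,1]$ be $\F_\rho$-measurable and let $\eta>0$. There are a stopping time $\rho'\in[\rho,\sigma)$ and a bounded predictable $\R^d_+$-valued process $J$, vanishing outside $(\rho,\rho']$, such that $\beta:=p+J\cdot S$ stays in $[0,1]$ and
\[
\PP(\beta_{\rho'}\notin\{0,1\})\le\eta,\qquad\big|\E[\beta_{\rho'}\mid\F_\rho]-p\big|\le\eta .
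\]
\end{lemma}

\begin{proof}
Write the drift of $S^i$ as $\int b^i\,dC$ and its quadratic variation as $\int c^i\,dC$, with $C$ continuous and increasing and $b^i,c^i$ predictable. Let $i(t)$ be the first index that maximizes $c^i_t$. Let $N^n$ be the gain from holding one unit of asset $i(t)$ at those times $t>\rho$ at which $|b_t^{i(t)}|\le nc_t^{i(t)}$, and nothing otherwise. The variation of the drift of $N^n$ is dominated by $n\,d\langle N^n\rangle$.

Let $\rho_n\ge\rho$ announce $\sigma$. By monotone convergence and (A1),
\[
\langle N^n\rangle_{\rho_n}\uparrow\int_\rho^\sigma\max_ic^i\,dC>0 .
\]
Fix $n$ with $\PP(\langle N^n\rangle_{\rho_n}\le1/n)\le\eta/2$, and set $\rho'=\rho_n$. For $\ell\ge4n$, let $\beta$ be the process $p+\ell N^n$, started at $\rho$ and stopped at $\rho'$ or upon hitting $\{0,1\}$. The variation of its drift is dominated by $(n/\ell)\,d\langle\beta\rangle$.

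By It\^o's formula, $\beta^2-\frac12\langle\beta\rangle$ is a local submartingale after $\rho$. Since $0\le\beta\le1$, we obtain $\E[\langle\beta\rangle_{\rho'}\mid\F_\rho]\le2$. The martingale part of $\beta$ is thus square integrable, and $|\E[\beta_{\rho'}\mid\F_\rho]-p|\le2n/\ell$. On $\{\beta_{\rho'}\notin\{0,1\}\}$ we have $\langle\beta\rangle_{\rho'}=\ell^2\langle N^n\rangle_{\rho'}$. By Markov's inequality, this event has probability at most $\eta/2+2n/\ell^2$. Take $\ell$ large.
\end{proof}

An \emph{account} on $[\tau,\sigma]$ is a nonnegative process $Z=Z_\tau+\int_\tau^\cdot H\,dS$, where $Z_\tau$ is $\F_\tau$-measurable and $H$ is $\FF$-predictable and $K$-valued.

\begin{lemma}[A list of bets]\label{lem:list}
Let $Z$ be an account on $[\tau,\sigma]$, where $\tau$ is a stopping time, $\sigma$ is predictable and $\tau<\sigma\le T$. Let $(a,b,p)$ be an $\F_{\sigma-}$-measurable rational lottery with mean strictly below $Z_\sigma$. For every $\eta\in(0,1)$ there are accounts $Z^1,\dots,Z^n$ on $[\tau,\sigma]$, all starting from $Z_\tau$, such that with probability at least $1-\eta$,
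\[
Z^k_\sigma\ge a\ \text{ for all }k,\qquad\text{and}\qquad\#\{k:Z^k_\sigma\ge b\}\ge(p-\eta)n .
\]
\end{lemma}

\begin{proof}
Let $\rho_0\ge\tau$ be a member of a sequence announcing $\sigma$. Let $(a',b',p')$ be the value of $(a,b,p)$ whose conditional probability given $\F_{\rho_0}$ exceeds $1/2$, provided it exists and its mean is at most $Z_{\rho_0}$. Otherwise let it be $(0,0,0)$. By martingale convergence and the continuity of $Z$, we can choose $\rho_0$ so that the two triples agree with probability at least $1-\eta/3$.

Fix $n\ge12/\eta^3$. Apply Lemma~\ref{lem:bet} $n$ times in succession, with starting value $p'$ and accuracy $\eta/(3n)$. This gives times $\rho_0\le\dots\le\rho_n<\sigma$ and bets $\beta^k=p'+J^k\cdot S$, the $k$-th of which is active on $(\rho_{k-1},\rho_k]$. Let $Z^k$ follow $Z$ until $\rho_0$ and then hold $(b'-a')J^k\in K$. After $\rho_0$,
\[
Z^k=Z_{\rho_0}+(b'-a')(\beta^k-p')\ge a'+(b'-a')\beta^k\ge0 .
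\]
All the outcomes $\beta^k_{\rho_k}$ lie in $\{0,1\}$ with probability at least $1-\eta/3$. The variables $\beta^k_{\rho_k}-\E[\beta^k_{\rho_k}\mid\F_{\rho_{k-1}}]$ are orthogonal and have variance at most $1$. By Chebyshev's inequality,
\[
\PP\Big(\frac1n\sum_k\beta^k_{\rho_k}<p'-\eta\Big)\le\frac4{n\eta^2}\le\frac\eta3 .
\]
The conclusion holds outside the three exceptional events.
\end{proof}

\begin{proposition}[Plans are limits of mixtures]\label{prop:lower}
Let $(q,H)$ be a plan, and let $\zeta$ be a finite $\F_{T-}$-measurable variable with $0<\zeta\le\Phi(q_T,X_T)$. Then $\inf_\xi\E\log^+(\zeta/\xi)=0$, the infimum being over mixtures.
\end{proposition}

\begin{proof}
Note that $q_T>0$. Fix $\eps,\eta\in(0,1)$. In Steps 1--3 we construct a finite mixture $\xi$ with
\begin{equation}\label{eq:prob}
\PP\big(\xi<(1-\eps)^4\zeta\big)\le\eta .
\end{equation}

\emph{Step 1: finitely many payment dates.} Put $\delta=\eps x/2$, $\sigma_0=0$ and
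\[
\sigma_j=\inf\{t>\sigma_{j-1}:G_t-G_{\sigma_{j-1}}\ge\delta\}\wedge\frac{jT}{j+1}.
\]
These times are predictable and strictly increasing, and $G_{\sigma_j-}-G_{\sigma_{j-1}}\le\delta$. They converge to $T$ because $G_T<\infty$. Since $G_{T-}=G_T$, we can fix $m\ge1$ with $\PP(G_T-G_{\sigma_m}>\delta)\le\eta/2$. Redefine $\sigma_{m+1}:=T$.

Put $r_0=1$. For $1\le j\le m$, put $r_j=(1-\eps)q_{\sigma_j}$ and $\Delta_j=G_{\sigma_j}-G_{\sigma_{j-1}}$. Since $q$ is nonincreasing,
\[
X'_t:=x-\delta+(1-\eps)(H\cdot S)_t-\sum_{1\le j\le m,\ \sigma_j\le t}r_j\Delta_j\ \ge\ (1-\eps)X_t+\delta .
\]
Let $z_j=X'_{\sigma_j}/r_j>0$ for $0\le j\le m$. For $1\le j\le m+1$, the process $X'/r_{j-1}$ on $[\sigma_{j-1},\sigma_j)$ extends continuously to an account $Z^j$ on $[\sigma_{j-1},\sigma_j]$. It starts from $z_{j-1}$ and ends at
\[
Z^j_{\sigma_j}=\frac{r_j}{r_{j-1}}(z_j+\Delta_j)\quad(j\le m),\qquad Z^{m+1}_T=\frac{X'_T}{r_m}.
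\]
Because $q$ and $G$ are predictable, $r_j$, $z_j$ and $\Delta_j$ are $\F_{\sigma_j-}$-measurable.

\emph{Step 2: lotteries.} Fix an enumeration of the rational lotteries. For $j\le m$, let $(0,b_j,p_j)$ be the first one such that
\[
b_j\ge z_j+\Delta_j,\qquad p_j\ge(1-\eps)^{1/m}\,\frac{r_j}{r_{j-1}},\qquad p_jb_j<Z^j_{\sigma_j}.
\]
Then $\prod_{j\le m}p_j\ge(1-\eps)r_m$. By Lemma~\ref{lem:env}(i),
\[
r_m\widehat F(Z^{m+1}_T)=\Phi(r_m,X'_T)\ge(1-\eps)\zeta .
\]
By Lemma~\ref{lem:env}(ii), there is a first rational lottery $(a,b,p)$ with mean strictly below $Z_T^{m+1}$ and value at least $(1-\eps)^2\zeta/r_m$. The lottery chosen for the account $Z^j$ is $\F_{\sigma_j-}$-measurable. Apply Lemma~\ref{lem:list}, with accuracy $\eta'$, to each of the $m+1$ accounts. We obtain accounts $Z^{j,k}$, $1\le k\le n_j$.

\emph{Step 3: pure plans.} Each $(k_1,\dots,k_{m+1})$ defines a pure plan as follows. On $(\sigma_{j-1},\sigma_j]$ the writer uses the holdings of $Z^{j,k_j}$. At $\sigma_j$, for $j\le m$, she tests whether $Z^{j,k_j}_{\sigma_j}\ge b_j$. If the test fails, she pays nothing from $\sigma_j$ on, that date included, and does not trade after $\sigma_j$. If all the tests succeed, she continues to pay at those times $t>\sigma_m$ at which $G_t-G_{\sigma_m}\le\delta$. The $j$-th test is $\F_{\sigma_j-}$-measurable, so the payment indicator is predictable.

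We check that her wealth is nonnegative. At time $0$ it is $x=z_0+\delta$. Suppose that the first $j-1$ tests succeed and that her wealth at $\sigma_{j-1}$ is at least $z_{j-1}+\delta$. The payments in $(\sigma_{j-1},\sigma_j)$ total at most $\delta$, so her wealth dominates $Z^{j,k_j}\ge0$ there. If the $j$-th test fails, her wealth remains at its left limit. If it succeeds, her wealth at $\sigma_j$ is at least $b_j+\delta-\Delta_j\ge z_j+\delta$. On the last interval she pays at most $\delta$, so her terminal wealth is at least $Z_T^{m+1,k_{m+1}}$.

Let $\xi$ be the uniform mixture over these pure plans. Outside an event of probability at most $\eta/2+(m+1)\eta'$,
\begin{align*}
\xi&\ge\prod_{j\le m}\frac{\#\{k:Z^{j,k}_{\sigma_j}\ge b_j\}}{n_j}\cdot\frac1{n_{m+1}}\sum_kF(Z^{m+1,k}_T)\\
&\ge\prod_{j\le m}(p_j-\eta')^+\cdot\big[F(a)+(p-\eta')^+(F(b)-F(a))\big].
\end{align*}
The lotteries do not depend on $\eta'$. As $\eta'\downarrow0$, the last expression increases to a limit that is at least $(1-\eps)^3\zeta$. Since $\zeta>0$, a small enough $\eta'$ gives \eqref{eq:prob}.

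\emph{Step 4: removing the exceptional event.} For $n\ge1$, let $\xi_n$ satisfy \eqref{eq:prob} with $\eta=\eps2^{-n}$. Put $\mu_1=1-\eps$, $\mu_{n+1}=\eps2^{-n}$ and $\xi=\sum_n\mu_n\xi_n$. Let $N$ be the first $n$ with $\xi_n\ge(1-\eps)^4\zeta$. Then $\PP(N>n)\le\mu_{n+1}$, so $N$ is a.s.\ finite, and $\xi\ge\mu_N(1-\eps)^4\zeta$. Therefore
\[
\E\log^+\frac\zeta\xi\le5\log\frac1{1-\eps}+\sum_{n\ge1}\mu_{n+1}\log\frac1{\mu_{n+1}}
=5\log\frac1{1-\eps}+\eps\log\frac4\eps .
\]
This tends to $0$ with $\eps$.
\end{proof}

\subsection{From mixtures to signals}

\begin{lemma}[Construction of a signal]\label{lem:signal}
Suppose that $\E\log\sum_k\mu^0_k(\xi_{\alpha^0_k}\wedge1)>-\infty$ for some mixture $\xi^0=\sum_k\mu_k^0\xi_{\alpha^0_k}$. Then $D(\theta)\le W_0(\theta)$.
\end{lemma}

\begin{proof}
Let $\xi$ be a mixture, and write $(1-\eps)\xi+\eps\xi^0=\sum_k\mu_k\xi_{\alpha_k}$. For $M\ge1$, put $\xi^M=\sum_k\mu_k(\xi_{\alpha_k}\wedge M)$. By hypothesis, $\log\xi^M$ is integrable. On $\Omega\times\mathbb N$, define a signal by
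\[
\PP(Y=k\mid\F_T)=\mu_k(\xi_{\alpha_k}\wedge M)/\xi^M .
\]
The insider follows the pure plan $\alpha_Y$. Since $\xi_{\alpha_Y}>0$ a.s., she never defaults, and her utility is $\theta\log\xi_{\alpha_Y}$. Mutual information is at most the expected relative entropy of the conditional law of $Y$ with respect to any fixed law. Taking that law to be $\mu$, we get
\[
I(\GG)\le\E\log\frac{\xi_{\alpha_Y}\wedge M}{\xi^M}\le\log M-\E\log\xi^M<\infty .
\]
In particular $\log(\xi_{\alpha_Y}\wedge M)$ is integrable, and $\E U(X_T)-\theta I(\GG)\ge\theta\E\log\xi^M$. Let $M\to\infty$ and then $\eps\to0$ to obtain $W_0(\theta)\ge\theta\E\log\xi$. Proposition~\ref{prop:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The utility $U\wedge0$ also satisfies (A2) and (A3). Apply Lemma~\ref{lem:env}(iii) and Proposition~\ref{prop:lower} to that utility, with $\zeta=\Phi^0$. This provides a mixture as required in Lemma~\ref{lem:signal} and Proposition~\ref{prop:dual}. Hence, using Proposition~\ref{prop:upper},
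\[
D(\theta)\le W_0(\theta)\le W(\theta)\le V_\theta .
\]
Now return to $U$ and take any plan with $\E\log\Phi(q_T,X_T)>-\infty$. Propositions~\ref{prop:dual} and~\ref{prop:lower}, with $\zeta=\Phi(q_T,X_T)\wedge M$, give $D(\theta)\ge\theta\E\log\zeta$. Letting $M\to\infty$ yields $D(\theta)\ge V_\theta>-\infty$. The assertion for $G=0$ follows from the monotonicity of $\Phi$ in $q$.
\end{proof}

\begin{remark}[Role of the assumptions]
Neither part of (A1) can simply be dropped. If prices are constant, information is useless, although $U_\theta$ may exceed $U$. Suppose instead that $S$ is a Brownian motion plus an independent symmetric jump $\pm1$ at time $T/2$, and that $G=0$ and $U=\log$. Then $V_1=\log x$. But the sign of the jump costs $\log2$ nats and yields unbounded riskless gains, so $W(1)=\infty$.
\end{remark}

\subsection{Information budgets, hedging and strong duality}

Assumptions (A1)--(A3) remain in force. Let $R_0$ be the infimum of $I(\GG)$ over insiders who use a signal and have $\E U(X_T)>-\infty$. Thus $R_0=0$ if $V>-\infty$.

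\begin{corollary}[Sharp bound on the value of information]\label{cor:budget}
For every $R>R_0$,
\[
\sup\{\E U(X_T):\ \text{insiders with }I(\GG)\le R\}=\inf_{\theta>0}\{V_\theta+\theta R\}.
\]
\end{corollary}

\begin{proof}
The inequality $\le$ follows from $W(\theta)=V_\theta$. Let $v(R)$ be the left side restricted to signals, and assume $v(R)<\infty$. Choosing between two signals with an independent, observed coin averages both the utility and the information. Hence $v$ is concave and nondecreasing, and it has a supergradient $\theta_0\ge0$ at $R$. For $\theta>\theta_0$,
\[
V_\theta=W_0(\theta)=\sup_{R'\ge0}\{v(R')-\theta R'\}\le v(R)-\theta_0R .
\]
Add $\theta R$ and let $\theta\downarrow\theta_0$.
\end{proof}

\begin{corollary}[Information needed to hedge]\label{cor:hedge}
Let $\Gamma\ge0$ be $\F_{T-}$-measurable with $\E\log^+\Gamma<\infty$. The infimum of $I(\GG)$ over insiders who pay the stream $G$ and end with $X_T\ge\Gamma$ a.s.\ is finite, and equals
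\[
R_{\min}=\inf_{\text{plans}}\E\log\max\Big\{\frac1{q_T},\frac\Gamma{X_T}\Big\},\qquad\text{where }\tfrac00:=0 .
\]
If $G=0$, then $R_{\min}=\inf\E\log^+(\Gamma/X_T)$ over the wealth processes feasible in \eqref{P}.
\end{corollary}

\begin{proof}
Take $U(z)=0$ for $z\ge\Gamma$ and $U(z)=-\infty$ otherwise, with $B=1\vee\Gamma$. Then $W(\theta)=-\theta R_{\min}$. Moreover $\Phi(q,z)=\min\{q,z/\Gamma\}$, which is read as $q$ when $\Gamma=0$.
\end{proof}

For $G=0$, the missing information is thus the optimal expected negative logarithm of the success ratio of F\"ollmer and Leukert \cite{FL}.

\begin{corollary}[Strong duality]\label{cor:sd}
Let $G=0$, and let $U$ be deterministic, concave, and finite and differentiable on $(0,\infty)$. Suppose that $V$ is finite and attained at $X^*_T>0$. Then $D(\theta)=V$ if and only if $U_\theta(X_T^*)=U(X_T^*)$ a.s.
\end{corollary}

\begin{proof}
Necessity follows from $D(\theta)\ge\E U_\theta(X^*_T)$ and $U_\theta\ge U$. Conversely, the concave function $U_\theta$ has the same tangent as $U$ wherever the two touch. Hence
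\[
U_\theta(X_T)\le U(X_T^*)+U'(X_T^*)(X_T-X_T^*).
\]
If $X_T$ is feasible and bounded away from $0$, the last term has nonpositive expectation, by the optimality of $X^*$ and monotone convergence of the difference quotients. Such $X_T$ suffice to compute $V_\theta$, because $U_\theta((1-\eps)z+\eps x)\ge U_\theta(z)+\theta\log(1-\eps)$.
\end{proof}

\section{Dual valuation without borrowing}\label{sec:long}

We now impose the portfolio constraint of \cite{BDH}. Let $S^0=1$, and let $S^1,\dots,S^d$ be strictly positive continuous semimartingales. Take $x=1$, $G=0$ and $U=\log$. A portfolio is \emph{long-only} if it is self-financing and its holdings of all $d+1$ assets are nonnegative. In this section $V$, $D$, $W$ and $W_0$ are defined with long-only portfolios. Let $\Lambda(s)$ be the supremum of $\E\log X_T$ over uninformed long-only portfolios in the market with prices $(S^i)^s$.

\begin{theorem}[Information raises prices to a power]\label{thm:long}
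We have
\[
D(\theta)=W(\theta)=W_0(\theta)=\begin{cases}\theta\Lambda(1/\theta),&0<\theta\le1,\\ \Lambda(1)=V,&\theta\ge1.\end{cases}
\]
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:signal} applies with the cash portfolio as $\xi^0$, so $V\le D\le W_0\le W$. Since $W$ is nonincreasing, it suffices to prove $W(\theta)\le\theta\Lambda(s)\le D(\theta)$ for $s=1/\theta\ge1$.

Given a partition, let $Q_j$ be the vector with entries $S^i_{s_{j+1}}/S^i_{s_j}$, and let $Q_j^s$ be its entrywise power. In any filtration in which $S$ is a semimartingale, a long-only terminal wealth is a limit in probability of products $\prod_j\langle Y_j,Q_j\rangle$, where the $Y_j$ are the coefficients of an elementary process with values in the simplex. To see this, apply (E) to the portfolio weights and the returns $\int dS^i/S^i$, and then rebalance along finer and finer grids; compare \cite{KP}.

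\emph{Upper bound.} Let $X_T$ be the wealth of an insider with $I(\GG)<\infty$ and $\E\log X_T>-\infty$. Choose $Y$ so that $A=\{\prod_j\langle Y_j,Q_j\rangle<(1-\eps)X_T\}$ has small probability. Put $\xi_k=\prod_j\langle k_j,Q_j^s\rangle$. By the convexity of $z\mapsto z^s$, we have $\xi_Y\ge((1-\eps)X_T)^s$ on $A^c$.

Each $\xi_k$ is a long-only terminal wealth in the market $(S^i)^s$. By causality, so are $\sum_kw(k)\xi_k$ and $\zeta/(1+\eps)$, where $\zeta:=\eps+\sum_kw(k)\xi_k$. Lemma~\ref{lem:transfer} gives
\[
s\,\E\big[\one_{A^c}\log((1-\eps)X_T)\big]\le\Lambda(s)+\log(1+\eps)+\PP(A)\log\tfrac1\eps+I(\GG)+h(\PP(A)).
\]
Let $\PP(A)\to0$ and then $\eps\to0$.

\emph{Lower bound.} An uninformed long-only terminal wealth $\widetilde X_T$ in the market $(S^i)^s$ is a limit in probability of products $\Pi=\prod_j\langle\pi_j,Q_j^s\rangle$, with $\pi_j$ finitely valued and $\F_{s_j}$-measurable. For $v\in[0,1)^n$, consider the portfolio in the original market that holds in period $j$ only the asset $i$ determined by
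\[
\sum_{l<i}\pi^l_j\le v_j<\sum_{l\le i}\pi_j^l .
\]
There are finitely many such portfolios, and their terminal wealths satisfy $\int(X^v_T)^s\,dv=\Pi$. Hence $\Pi$ and $(1-\eps)\Pi+\eps$ are mixtures. Proposition~\ref{prop:dual} and Fatou's lemma give $D(\theta)\ge\theta\E\log((1-\eps)\widetilde X_T+\eps)$. Let $\eps\to0$.
\end{proof}

\section{Examples}

\subsection{Power utilities}

Consider Theorem~\ref{thm:main} with $G=0$ and constant relative risk aversion $\kappa$. There are three regimes.

If $0\le\kappa<1$, then $F$ grows superlinearly and $D(\theta)=\infty$ for every $\theta$. In particular, for a risk-neutral writer with $V<\infty$, the entropic dual value does not converge to $V$ as $\theta\to\infty$.

If $\kappa=1$, then $F(z)=z^{1/\theta}$. Hence $D(\theta)=\infty$ for $\theta<1$ and $D(\theta)=V$ for $\theta\ge1$. Corollary~\ref{cor:budget} gives Kelly's value $V+R$.

If $\kappa>1$ and $U(z)=z^{1-\kappa}/(1-\kappa)$, then $F(z)/z$ is maximal at $z_\theta=\theta^{-1/(\kappa-1)}$, and $F$ is concave beyond that point. Therefore
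\[
U_\theta(z)=U(z)\quad(z\ge z_\theta),\qquad U_\theta(z)=U(z_\theta)+\theta\log(z/z_\theta)\quad(z<z_\theta).
\]
Access to information makes the investor logarithmic at low wealth. By Corollary~\ref{cor:sd}, strong duality holds exactly when $X_T^*\ge z_\theta$ a.s. In a Black--Scholes market with positive risk premium, $X^*_T$ is lognormal, so the gap is positive for every finite $\theta$.

\subsection{Hedging with insufficient capital}

Let $G=0$ and $K=\R^d$. Suppose first that the market is complete, with state-price density $Z$, and that $x<\E[Z\Gamma]$. Choose $c>0$ with $\E\min\{Z\Gamma,c\}=x$. The function $z\mapsto\log^+(\Gamma/z)+Zz/c$ is minimal at $\min\{\Gamma,c/Z\}$, and this payoff costs exactly $x$. Corollary~\ref{cor:hedge} gives
\[
R_{\min}=\E\log^+(Z\Gamma/c).
\]
This has the form of the reverse water-filling formula for Gaussian sources.

At the other extreme, let $\FF$ be generated by two independent Brownian motions. Let $S$ be the first, and let $\Gamma$ be a function of the second. Every uninformed wealth satisfies $\E[X_T\mid\Gamma]\le x$, so Jensen's inequality gives $R_{\min}=\E\log^+(\Gamma/x)$. A lognormal claim of this kind has an infinite superhedging price. Yet it can be paid with certainty, from any positive capital, using finitely many nats.

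\subsection{The growth--information curve without borrowing}

In the setting of Section~\ref{sec:long}, let the log-prices have constant drift vector $\gamma$ and covariance matrix $\Sigma$. A portfolio with weights $\pi$ grows at the rate $\langle\pi,\gamma\rangle+\gamma^*(\pi)$, where
\[
\gamma^*(\pi)=\tfrac12\Big(\sum_i\pi_i\Sigma_{ii}-\langle\pi,\Sigma\pi\rangle\Big)
\]
is the excess growth rate \cite{Fernholz,CW}. Raising prices to the power $s$ multiplies $\gamma$ by $s$ and $\gamma^*$ by $s^2$. Theorem~\ref{thm:long} therefore gives
\[
D(\theta)=T\max_\pi\Big\{\langle\pi,\gamma\rangle+\frac{\gamma^*(\pi)}{\theta\wedge1}\Big\},
\]
the maximum being over the simplex. The proof of Corollary~\ref{cor:budget} applies unchanged, and the infimum may be restricted to $\theta\le1$. The expression is concave in $\pi$ and convex in $\theta$, so the infimum and the maximum commute. The best growth rate with $r>0$ nats per unit of time is thus
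\[
\max_\pi\big\{\langle\pi,\gamma\rangle+\chi(\gamma^*(\pi),r)\big\},\qquad
\chi(g,r)=\begin{cases}g+r,&r\le g,\\ 2\sqrt{gr},&r\ge g.\end{cases}
\]
Information converts into growth one for one until its rate reaches the excess growth rate of the log-optimal portfolio. For large $r$, growth increases only like $\sqrt r$.

\section{Conclusions and further research}

We have shown that the duality gap of the entropic Rockafellian is the net value of optimally chosen information, and we have reduced its computation in continuous markets to an investment problem with no inside information. The reduction holds for general preferences and payment streams, with or without short selling. It determines the best utility attainable with a given information budget and the information needed to hedge a claim.

Some questions remain. We do not claim that the supremum over insiders is attained, and the nearly optimal strategies of Theorem~\ref{thm:main} use high leverage over short periods. Without borrowing we have solved only the logarithmic case. Markets with price jumps require a different formula. Finally, all our results concern the entropic penalty, and they do not address the monotonicity conjecture of \cite{BDH} for the quadratic penalty on finite trees.

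\end{document}
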